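\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Batching with General Patience:\\ Threshold Policies Against a Clairvoyant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated batch clearing with Bernoulli arrivals and i.i.d.\ patience times of arbitrary law. All processed items earn the same reward, each batch has a fixed cost, there is no holding cost, and the criterion is long-run average profit. We prove that clearing whenever a suitable fixed number of items are waiting earns at least $1/10$ of the profit of a clairvoyant who knows every arrival and abandonment in advance. The same holds for Poisson arrivals. In the Bernoulli model, the guarantee improves to $1/e-o(1)$ when patience is bounded and a profitable batch takes much longer than that bound to assemble. No online policy can guarantee more than $1/e$, even for geometric patience. For the Bernoulli model with a single server, a batch capacity, concave batch rewards, convex processing times and i.i.d.\ setup times, threshold policies come within a factor $121$ of the clairvoyant. The proofs rest on the log-concavity, in the level, of crossing probabilities of the infinite-server queue, which we derive from the theory of Lorentzian polynomials.
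\end{abstract}

\section{Introduction}

A carrier consolidating orders, a server multicasting a video and a plant processing perishable goods all pay a fixed cost per batch and lose items that wait too long. The simplest operating rule is to dispatch once a fixed number of items have accumulated. \citet{WP} proved that this rule is optimal, under several criteria, when each waiting item abandons with a constant probability per period.

Patience, however, is seldom memoryless. Shelf lives are close to deterministic, measured customer patience is not exponential \citep{Brown}, and a mixture of memoryless classes is not memoryless. The state of the system is then the list of ages of all waiting items, and the threshold rule ignores nearly all of it. We ask how much profit this can cost.

There are two difficulties. First, the first-passage recursions of the Markovian analysis disappear. Already for deterministic patience, the time to assemble a batch is the waiting time of a scan statistic. Second, profit is a difference. When the fixed cost is close to or above the typical number of waiting items, profit comes from fluctuations and may be exponentially small. Approximating throughput or cost within a constant factor then says nothing about profit.

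Our main result is that the loss is bounded by a universal factor, even against a clairvoyant. Suppose that arrivals are Bernoulli, patience times are i.i.d., all items earn the same reward, and there is no holding cost. For every patience law and every fixed cost, some threshold policy earns at least $1/10$ of the clairvoyant's long-run average profit (Theorem~\ref{thm:main}). The same is true for Poisson arrivals (Corollary~\ref{cor:poisson}). In a limiting regime where profitable batches are rare, the guarantee becomes $1/e$. This is best possible in that regime for all online policies, already with geometric patience (Theorem~\ref{thm:lower}). Over all instances we do not determine the exact worst-case ratio, which lies between $e$ and $10$.

The method starts from a by-product of the analysis of \citet{WP}: under geometric patience, the expected discount factor accrued in reaching a level is log-concave in that level. Log-concave tails are a standard condition under which one cutoff captures a $1/e$ share of the available surplus. We find a substitute that holds for every patience law. Items are viewed as arcs of a network on the time axis, so that a level-crossing event becomes a flow whose value is the level. A product theorem for Lorentzian polynomials then makes the crossing probability log-concave in the level (Theorem~\ref{thm:lc}). This controls the clairvoyant's gain from short-lived items, and a renewal argument controls its gain from long-lived ones. Some such structure is needed: if items may arrive and abandon in groups, thresholds have no constant guarantee (Proposition~\ref{prop:groups}).

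Finally, we give a version without costs. If a clairvoyant forms batches of mean size at least $k$ at some rate, then the threshold $k$ forms batches at no less than $1/60$ of that rate (Theorem~\ref{thm:frontier}). This yields a constant guarantee for single-server queues with a batch capacity, partial batches, concave rewards and convex processing times (Theorem~\ref{thm:service}). Service times, capacities and partial batches are among the extensions proposed by \citet{WP}.

\subsection{Literature Review}

\noindent{\it Batch Clearing and Batch Service.}
Threshold optimality without abandonment goes back to \citet{Ross} and \citet{DS}. Memoryless abandonment is treated by \citet{Larr} and by \citet{WP}, which is the closest earlier work. The latter also covers holding costs, discounting and risk sensitivity, and we do not. \citet{Berg} study batch service under deterministic delay limits, and \citet{CT} study the profit of batching rules for video multicast. We know of no earlier constant-factor profit guarantee for threshold policies under general patience, even against the best online policy.

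\noindent{\it Prophet Inequalities and Online Batching.}
The classical comparison with a clairvoyant concerns independent rewards \citep{KS,SC}. For rewards that are linear combinations of independent variables there is no constant guarantee in general \citep{ISW}. \citet{KSSW} prove a long-run average prophet inequality for selling exponentially perishing goods, with no fixed cost. \citet{KKR} and \citet{Christou} compare online and offline batching for delay-based costs without abandonment.

\noindent{\it Log-Concavity.}
We use the Lorentzian polynomials of \citet{BH}, in the form given by \citet{BLP}. Obtaining log-concavity of flow counts from a product of simple factors is due to \citet{HMMS}; see also \citet{MS}. Our contribution here is the encoding of level crossings and its use in control. The factor $1/e$ for log-concave tails is classical \citep{BM} and is widely used in pricing \citep{DRY}. Counting exceedances by clusters is standard in extreme-value theory and for scan statistics \citep{Aldous,GNW}.

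\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model and main results, and Section~\ref{sec:ext} the extension to batch service. Sections~\ref{sec:lc}--\ref{sec:lower} prove Theorems~\ref{thm:lc}--\ref{thm:lower}, and Section~\ref{sec:concl} concludes. The Appendix contains the remaining proofs.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

\noindent{\it Arrivals and patience.}
Let $\ell_1,\ell_2,\dots$ be i.i.d.\ with an arbitrary law on $\{0,1,\dots,\infty\}$. If $\ell_s=0$, nothing arrives at date $s$. Otherwise one item arrives with patience $\ell_s$, and it is \emph{available} at the dates $s\le t<s+\ell_s$. Put
\[
N(u,t):=\#\{s: u<s\le t<s+\ell_s\},\qquad \lambda_L:=\Pp(\ell_1>L).
\]
Thus $N(u,t)$ items wait at date $t$ if the buffer was last emptied at date $u$, and $N(u,t)$ is nonincreasing in $u$. The \emph{geometric model} is the case $\lambda_L=q(1-p)^L$, $L\ge0$, with $p,q\in(0,1)$. In that case $N(0,\cdot)$ is the Markov chain of \citet{WP}.

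\noindent{\it The clairvoyant.}
Each processed item earns $1$, and each clearing costs a real amount $\alpha\ge0$. A \emph{schedule} is a sequence $0=t_0<t_1<\dots<t_K\le H$, possibly with $K=0$. Its batches have sizes $N(t_{j-1},t_j)$. Let
\[
\OPT_H(\alpha):=\max_{\text{schedules}}\ \sum_{j=1}^K\bigl(N(t_{j-1},t_j)-\alpha\bigr).
\]
Concatenating schedules shows that $\E\,\OPT_H$ is superadditive in $H$. The clairvoyant's profit rate is therefore
\begin{equation}\label{eq:V}
V(\alpha):=\lim_{H\to\infty}\frac{\E\,\OPT_H(\alpha)}{H}=\sup_{H\ge1}\frac{\E\,\OPT_H(\alpha)}{H}\le1 .
\end{equation}
It bounds the profit rate of every policy, whatever information the policy has. An \emph{online} policy uses only the arrivals and abandonments seen so far, and may randomize.

\noindent{\it Threshold policies.}
For an integer $\theta\ge1$, the policy $\pi_\theta$ clears as soon as at least $\theta$ items wait. Its cycle lengths are i.i.d.\ copies of
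\[
T_\theta:=\inf\{t\ge0:N(0,t)\ge\theta\}.
\]
Considering disjoint blocks of dates shows that $T_\theta$ either is almost surely infinite or has a geometric tail. Write $m(\theta):=\E T_\theta$, with $m(0)=0$, and $r(\theta):=1/m(\theta)$. The clearing rate $r$ is nonincreasing. The profit rate of $\pi_\theta$ and its supremum are
\[
v(\theta):=(\theta-\alpha)\,r(\theta),\qquad v^*(\alpha):=\sup_{\theta\ge1}v(\theta).
\]
The smallest profitable batch size is $n_0:=\lfloor\alpha\rfloor+1$.

\begin{remark}
A reward $\beta$ per item is handled by rescaling $\alpha$. If patience is almost surely finite, a penalty $\gamma$ per abandonment replaces $\beta$ by $\beta+\gamma$ and subtracts a constant from the profit rate. The results then apply to the gain over never clearing.
\end{remark}

\subsection{Log-Concavity of Level Crossings}

A nonnegative sequence $(a_n)$ is \emph{log-concave} if its support is an interval, possibly empty, and $a_n^2\ge a_{n-1}a_{n+1}$ for all $n$.

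\begin{theorem}[Log-concavity in the level]\label{thm:lc}
Let finitely many items arrive at deterministic dates $s_i\in\Z$, not necessarily distinct. Let their patience times $\ell_i\in\{0,1,\dots,\infty\}$ be independent, with arbitrary laws, and put $X_t:=\#\{i:s_i\le t<s_i+\ell_i\}$. For all intervals $B_1,\dots,B_H$ of $\Z$, bounded or not, the sequence
\[
n\longmapsto\Pp\bigl(n-X_t\in B_t\text{ for }t=1,\dots,H\bigr),\qquad n\in\Z,
\]
is log-concave.
\end{theorem}

In particular, $\Pp(T_n=H)$ and $\Pp(T_n>H)$ are log-concave in $n\ge1$, for every $H\ge1$ and every patience law.

\subsection{Threshold Policies Against the Clairvoyant}

\begin{theorem}[Prophet inequality for batching]\label{thm:main}
The following hold for every law of $\ell_1$ and every $\alpha\ge0$.
\begin{enumerate}
\item[(i)] (Universal bound) There is a threshold $\theta$ with $V(\alpha)\le10\,v(\theta)$.
\item[(ii)] (Rare batches) For every integer $L\ge1$ with $2L\,r(n_0)<1$,
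\[
V(\alpha)\le\frac{e\,v^*(\alpha)}{1-2L\,r(n_0)}+\lambda_L .
\]
\end{enumerate}
\end{theorem}

Say that a sequence of instances with $v^*>0$ is in the \emph{rare-batch regime} if $L$ can be chosen along it so that
\begin{equation}\label{eq:rare}
L\,r(n_0)\to0\qquad\text{and}\qquad\lambda_L/v^*(\alpha)\to0 .
\end{equation}
The second condition is automatic if $L$ bounds the patience. In this regime, part~(ii) gives $\limsup V/v^*\le e$.

\begin{corollary}[Poisson arrivals]\label{cor:poisson}
In continuous time, with Poisson arrivals and independent, identically distributed patience times of any law on $(0,\infty]$, Theorem~\ref{thm:main}(i) remains true.
\end{corollary}

\subsection{Limits of the Guarantee}

\begin{theorem}[The factor $e$ is necessary]\label{thm:lower}
Consider the geometric model.
\begin{enumerate}
\item[(i)] Every online policy has expected profit at most $Hv^*(\alpha)$ over $H$ periods.
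\item[(ii)] For each $q\in(0,1)$ there is a sequence of pairs $(p,\alpha)$ in the rare-batch regime along which $V(\alpha)/v^*(\alpha)\to e$.
\end{enumerate}
\end{theorem}

Independence across dates does not by itself imply Theorem~\ref{thm:main}.

\begin{proposition}[Group abandonment]\label{prop:groups}
Suppose that the arrival at a date may be a group of items with a common patience time, the input still being i.i.d.\ across dates. Then the ratio of the clairvoyant's profit rate to that of the best threshold policy can be arbitrarily large.
\end{proposition}

\section{Extension: Capacities and Service Times}\label{sec:ext}

We keep the discrete-time input of Section~\ref{sec:model}, but let the clairvoyant choose which waiting items enter a batch. The first result involves no cost parameter.

\begin{theorem}[Batch size and batch frequency]\label{thm:frontier}
Suppose that a clairvoyant forms $K$ disjoint nonempty batches at dates in $[1,H]$, with $S$ items in total. Each batch consists of items available at its date. Assume $\E K>0$, and write
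\[
\rho:=\E K/H,\qquad \E S/\E K=k+f,\qquad k\in\Z,\quad 0\le f<1 .
\]
Then $r(k)\ge\rho/60$ and $r(k+1)\ge f\rho/60$.
\end{theorem}

Now let a single server process batches of at most $Q\in\{1,2,\dots,\infty\}$ items. Batches start at integer dates, and items in service do not abandon. If the $j$th batch has $n$ items, it occupies the server for a time $Z_j+\sigma(n)$ and earns $R(n)$ on completion. The setup times $Z_j\ge0$ are i.i.d., independent of the items, and have finite mean $\zeta$. On the integers $1\le n\le Q$, the function $R$ is real-valued and concave, and $\sigma$ is nonnegative and convex. The clairvoyant also knows the $Z_j$.

In this model $\pi_\theta$ starts a batch of the $\theta$ oldest waiting items at each date at which the server is idle and at least $\theta$ items wait. Put
\[
w(\theta):=\frac{\max\{R(\theta),0\}}{\zeta+\sigma(\theta)+m(\theta)},\qquad w^*:=\sup_{1\le\theta\le Q}w(\theta).
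\]

\begin{theorem}[Batch service]\label{thm:service}
If $R(\theta)>0$, the expected reward of $\pi_\theta$ by time $H$ is at least $Hw(\theta)-O(1)$. The expected reward of the clairvoyant by time $H$ is at most $121\,Hw^*+o(H)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ext}.

\section{Proof of Theorem~\ref{thm:lc}}\label{sec:lc}

A homogeneous polynomial $\sum_\mu c_\mu u^\mu$ with nonnegative coefficients is \emph{denormalized Lorentzian} (DL) if $\sum_\mu c_\mu u^\mu/\mu!$ is Lorentzian in the sense of \citet{BH}. We use only the following consequences of their work; see \citet[Propositions 4.2 and 4.6, Lemma 4.7]{BLP}.
\begin{enumerate}
\item[(L1)] Linear forms with nonnegative coefficients are DL. A bivariate form $\sum_ka_kx^ky^{d-k}$ is DL if and only if $(a_k)$ is log-concave.
\item[(L2)] A product of DL polynomials is DL.
\item[(L3)] In a DL polynomial, the coefficient of a fixed power of one variable is DL in the other variables, or is zero.
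\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
It suffices to consider $n$ in an arbitrary finite range. Since the $X_t$ are bounded, we may then replace each $B_t$ by a finite interval. If one of these is empty, the sequence vanishes. So assume $B_t=\{c_t,\dots,d_t\}$.

For $x\in\Z^H$ define the Laurent monomial
\[
U(x):=\prod_{t=1}^H(u_{t+1}/u_t)^{x_t}.
\]
The map $U$ is injective, $U(x+y)=U(x)U(y)$, and $U(n,\dots,n)=(u_{H+1}/u_1)^n$.

Let $a_i$ and $b_i$ be the points of $[1,H+1]$ nearest to $s_i$ and $s_i+\ell_i$. Item $i$ is available at a date $t\in[1,H]$ exactly when $a_i\le t<b_i$. The indicator vector of these dates is mapped by $U$ to $u_{b_i}/u_{a_i}$. The $a_i$ are deterministic and the $b_i$ are independent. Hence, with $X=(X_1,\dots,X_H)$,
\[
P(u):=\sum_{y\in B_1\times\dots\times B_H}\E\,U(X+y)
=\prod_i\frac{\sum_b\Pp(b_i=b)\,u_b}{u_{a_i}}\ \prod_{t=1}^H\ \sum_{j=c_t}^{d_t}\Bigl(\frac{u_{t+1}}{u_t}\Bigr)^{j}.
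\]
By injectivity, the coefficient of $(u_{H+1}/u_1)^n$ in $P$ is $\sum_y\Pp\bigl(X+y=(n,\dots,n)\bigr)$. This is the probability in the theorem.

Multiplying $P$ by a fixed Laurent monomial gives
\[
\prod_i\Bigl(\sum_b\Pp(b_i=b)\,u_b\Bigr)\ \prod_{t=1}^H\ \sum_{j=c_t}^{d_t}u_{t+1}^{\,j-c_t}u_t^{\,d_t-j},
\]
which is DL by (L1) and (L2). In this polynomial the monomials that correspond to $(u_{H+1}/u_1)^n$, $n\in\Z$, all have the same exponents of $u_2,\dots,u_H$. Extract the coefficient of those powers. By (L3) the result is zero or a DL form in $(u_1,u_{H+1})$. Its coefficients are the required probabilities in the order of $n$, so (L1) finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The sequence $r(n)$ need not be log-concave: without abandonment it is proportional to $1/n$. We therefore truncate patience and compare the truncated clearing rate with a log-concave cluster rate. The five lemmas below are proved in Appendix~\ref{app:lemmas}.

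Let $K_n(H)$ be the number of clearings of $\pi_n$ up to date $H$. By the renewal theorem, $\E K_n(H)/H\to r(n)$.

\begin{lemma}[Packing]\label{lem:pack}
Every schedule on $[1,H]$ has at most $K_n(H)$ batches of size at least $n$. Moreover, $\Pp(T_n\le h)\le h\,r(n)$ for all integers $n,h\ge1$.
\end{lemma}

For an integer $L\ge1$, let $r_L$ be the clearing rate for the truncated input $\min\{\ell_s,L\}$.

\begin{lemma}[Truncation]\label{lem:trunc}
For $n\ge1$ we have $r(n)-\lambda_L\le r_L(n)\le r(n)$. For $\alpha\ge0$,
\[
V(\alpha)\le\lambda_L+\int_\alpha^\infty r_L(\lceil x\rceil)\,dx .
\]
\end{lemma}

\begin{lemma}[Clusters]\label{lem:cluster}
Suppose that all patience times are at most $L$. Put $X_t:=N(0,t)$ and
\[
\nu(n):=\Pp\bigl(X_{2L}\ge n,\ X_t<n\text{ for }L<t<2L\bigr),\qquad n\ge1 .
\]
\begin{enumerate}
\item[(i)] The sequence $\nu$ is log-concave and has finite support.
\item[(ii)] $r(n)\bigl(1-2L\,r(n)\bigr)\le r(n)\,\Pp(T_n\ge2L)\le\nu(n)\le r(n)$.
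\item[(iii)] For integer $\alpha\ge0$, $V(\alpha)\ge\bigl(1-2L\,r(\alpha+1)\bigr)\sum_{n>\alpha}r(n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One cutoff for a log-concave sequence]\label{lem:e}
If $(\nu(n))_{n\ge n_0}$ is log-concave and has finite support, then
\[
\int_\alpha^\infty\nu(\lceil x\rceil)\,dx\le e\,\max_{n\ge n_0}\,(n-\alpha)\,\nu(n).
\]
\end{lemma}

\begin{lemma}[Patient items]\label{lem:slow}
Let $n\ge0$ and $k\ge1$ be integers, and suppose that $m(n)<\infty$ and $\lambda_L>0$. Then
\[
r(n+k)\ge\frac{1-\bigl((k-1)/\lambda_L+m(n)\bigr)/L}{k/\lambda_L+m(n)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r(n_0)=0$, then almost surely no batch can exceed $\alpha$, so $V(\alpha)=v(n_0)=0$. Assume therefore that $M:=m(n_0)<\infty$. Then $v^*>0$.

Fix $L$, and let $\nu$ be the sequence of Lemma~\ref{lem:cluster} for the truncated input. Since $\nu\le r_L\le r$, Lemma~\ref{lem:e} gives
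\begin{equation}\label{eq:nu}
\int_\alpha^\infty\nu(\lceil x\rceil)\,dx\le e\,v^* .
\end{equation}

(ii) By Lemma~\ref{lem:cluster}(ii), $r_L(n)\le\nu(n)/(1-2L\,r(n_0))$ for $n\ge n_0$. Combine this with Lemma~\ref{lem:trunc} and \eqref{eq:nu}.

(i) Take $L:=\lceil9M\rceil$. Since $M\ge1$, we have $9M\le L\le10M$.

We first bound $\lambda_L$, which we may assume positive. Apply Lemma~\ref{lem:slow} with $n=n_0$ and $k:=\lceil2M\lambda_L\rceil$. Then $(k-1)/\lambda_L<2M\le k/\lambda_L$. The numerator in that lemma is thus at least $2/3$, and the denominator is at most $3k/(2\lambda_L)$. Hence
\begin{equation}\label{eq:lam}
v^*\ge k\,r(n_0+k)\ge\tfrac49\,\lambda_L .
\end{equation}

Next we bound $r_L-\nu$. Lemma~\ref{lem:cluster}(ii) and $r_L\le r$ give $r_L-\nu\le\min\{r,2Lr^2\}$. For $y>0$ we have $r(\lceil\alpha+y\rceil)\le\min\{1/M,\,v^*/y\}$. Splitting the integral at $y=Mv^*$ and $y=2Lv^*$,
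\begin{equation}\label{eq:gap}
\int_\alpha^\infty(r_L-\nu)(\lceil x\rceil)\,dx
\le\int_0^\infty\min\Bigl\{\frac1M,\ \frac{v^*}{y},\ \frac{2L(v^*)^2}{y^2}\Bigr\}\,dy
=v^*\Bigl(2+\log\frac{2L}{M}\Bigr).
\end{equation}
Lemma~\ref{lem:trunc} and \eqref{eq:nu}--\eqref{eq:gap} now yield
\begin{equation}\label{eq:997}
V(\alpha)\le\Bigl(\frac94+e+2+\log20\Bigr)v^*\le9.97\,v^* .
\end{equation}
Any $\theta$ with $v(\theta)\ge0.997\,v^*$ satisfies the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use two facts about the geometric model from \citet[Section 3 and Appendix F]{WP}, where $m$ is called the time-accumulation function. First, for independent $A_x\sim\mathrm{Binomial}(x,p)$ and $D\sim\mathrm{Bernoulli}(q)$,
\begin{equation}\label{eq:harm}
\E\,m(x-A_x+D)=m(x)+1,\qquad x\ge0 .
\end{equation}
Second, their recursion for the forward differences of $m$ at $0$ gives
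\begin{equation}\label{eq:newton}
m(n)=\sum_{k=1}^n\binom nk b_k,\qquad b_k:=q^{-k}\prod_{j=1}^{k-1}\bigl((1-p)^{-j}-1\bigr).
\end{equation}
In particular, $m$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Under an online policy, let $Y_t^-$ and $Y_t$ be the numbers waiting just before and just after the decision at date $t$. By memorylessness and \eqref{eq:harm}, $\E\,m(Y_{t+1}^-)=\E\,m(Y_t)+1$. The batch sizes $N_j$ up to date $H$ therefore satisfy
\[
\E\sum_jm(N_j)=\sum_{t=1}^H\E\bigl[m(Y_t^-)-m(Y_t)\bigr]=H-\E\,m(Y_H)\le H .
\]
The claim follows because $N_j-\alpha\le v^*m(N_j)$.

(ii) Fix $a\in(q,1)$, and let $p\to0$ and $np\to a$. Write $\omega_k:=\binom nkb_k$. Uniformly in $1\le k<n$,
\[
\frac{(k+1)\,\omega_{k+1}}{k\,\omega_k}=\frac{(n-k)\bigl((1-p)^{-k}-1\bigr)}{qk}=\varphi(kp)+o(1),
\qquad \varphi(y):=\frac{a-y}{q}\int_0^1e^{xy}\,dx .
\]
On $[0,a)$ we have $(\log\varphi)'\le1-1/(a-y)<0$. Also $\varphi(0)>1$, and $\varphi(y)\le0$ for $y\ge a$. So $\varphi(y^*)=1$ for a unique $y^*\in(0,a)$, and $y^*\to0$ as $a\downarrow q$.

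For each fixed $\eta>0$ and small $p$, the terms $k\omega_k$ increase geometrically while $kp\le y^*-\eta$ and decrease geometrically once $kp\ge y^*+\eta$. The ratios are bounded away from $1$ uniformly in $p$. Hence the terms with $|kp-y^*|>2\eta$ make up an exponentially small fraction of the sum \eqref{eq:newton}, and
\begin{equation}\label{eq:ratio}
\frac{m(n-1)}{m(n)}=\frac{\sum_k\omega_k(1-k/n)}{\sum_k\omega_k}\longrightarrow z:=1-\frac{y^*}{a}\in(0,1).
\end{equation}
The geometric growth also gives $m(n)\ge e^{c/p}$ for some $c>0$. For small $p$ we have $b_k\le(e/q)^k$ when $k\le n$, so $m(n)\le e^{C/p}$ for some $C<\infty$.

Take $\alpha:=\lfloor a/p\rfloor$ and $L:=\lceil p^{-3}\rceil$. Then $L\,r(\alpha+1)\to0$ and $\lambda_L\le\exp(-p^{-2})=o(r(\alpha))$. By \eqref{eq:ratio}, $r(\alpha+k)/r(\alpha)\to z^k$ for each fixed $k$. Truncation can only lower $V$. So Lemma~\ref{lem:cluster}(iii) for the truncated input, together with $r-\lambda_L\le r_L\le r$, gives
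\[
\liminf_{p\to0}\frac{V(\alpha)}{r(\alpha)}\ge\sum_{k\ge1}z^k=\frac z{1-z}.
\]

For the threshold policies, $v(\alpha+k)/r(\alpha)\to kz^k$. Let $k_1$ maximize $kz^k$, and choose $k_2>k_1$ with $k_2z^{k_2}<k_1z^{k_1}$. Since $m$ is convex, each set $\{\theta:v(\theta)\ge b\}$ with $b>0$ is an interval. For small $p$ this forces $v(\theta)\le v(\alpha+k_2)$ for all $\theta\ge\alpha+k_2$. Therefore
\[
\frac{v^*(\alpha)}{r(\alpha)}\longrightarrow\max_{k\ge1}kz^k\le\frac1{e\log(1/z)} .
\]
Thus \eqref{eq:rare} holds, and $\liminf V/v^*\ge e\,z\log(1/z)/(1-z)$. As $a\downarrow q$ we have $z\to1$, and this bound tends to $e$. A diagonal sequence and Theorem~\ref{thm:main}(ii) complete the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For identical rewards and independent patience times, the number of waiting items is enough to earn a constant share of the best possible average profit. Tracking ages, predicting abandonments and forecasting arrivals can together gain at most a universal factor. The Markov property is what makes a threshold exactly optimal. The constant-factor guarantee comes instead from log-concavity, which holds for every patience law.

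Several questions remain. We conjecture that the constant $10$ in Theorem~\ref{thm:main}(i) can be replaced by $e$. We do not know whether $\theta\mapsto\E\,\delta^{T_\theta}$ is log-concave for every patience law, as it is for geometric patience; this would open the discounted problem to the same approach. Holding costs and renewal arrival processes are also outside our results.

\appendix
\section*{Appendix}

\section{Supporting Proofs for Section~\ref{sec:main}}\label{app:lemmas}

The proofs of Lemmas~\ref{lem:pack} and~\ref{lem:cluster} apply without change to the superposition of two independent input streams. This is used in Appendix~\ref{app:ext}.

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $0=\tau_0<\tau_1<\cdots$ be the clearing dates of $\pi_n$. We show by induction that $\tau_i$ is no later than the $i$th batch of size at least $n$ in the given schedule. If that batch occurs at $t_j$, the induction hypothesis gives $\tau_{i-1}\le t_{j-1}$. Then $N(\tau_{i-1},t_j)\ge N(t_{j-1},t_j)\ge n$, so $\tau_i\le t_j$.

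For the second claim, cut time into blocks of length $h$. In each block, clear at the first date, if there is one, at which $n$ of the block's own items are available. The first claim gives $j\,\Pp(T_n\le h)\le\E K_n(jh)$. Divide by $j$ and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Truncation lowers $N$, so $r_L\le r$. Given a schedule, let $N_j$ and $N_j'$ be its batch sizes before and after truncation. Only items with $\ell_s>L$ can drop out of a batch, so
\[
\sum_j(N_j-N_j')\le G_H:=\#\{s\le H:\ell_s>L\},\qquad \E G_H=H\lambda_L .
\]
For the schedule of $\pi_n$, at most $G_H$ batches fall below size $n$. Lemma~\ref{lem:pack} for the truncated input then gives $r_L(n)\ge r(n)-\lambda_L$.

For any schedule, since $N_j'\le L$,
\[
\sum_j(N_j-\alpha)\le G_H+\sum_j(N_j'-\alpha)^+=G_H+\int_\alpha^{\max\{\alpha,L\}}\#\{j:N_j'\ge\lceil x\rceil\}\,dx .
\]
Bound the integrand by Lemma~\ref{lem:pack}, take expectations, divide by $H$ and let $H\to\infty$.
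\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
(i) Apply Theorem~\ref{thm:lc} with $H=2L$, taking $B_t=\Z$ for $t\le L$, $B_t=[1,\infty)$ for $L<t<2L$, and $B_{2L}=(-\infty,0]$. The support is finite because $X_{2L}$ is bounded.

(ii) and (iii). Since patience is at most $L$,
\begin{equation}\label{eq:forget}
N(u,t)=X_t\qquad\text{whenever }0\le u\le t-L,
\end{equation}
and $(X_t)_{t\ge L}$ is stationary. List the dates $t\in[L,H]$ with $X_t\ge k$, and cut the list wherever two consecutive entries differ by at least $L$. Call the pieces \emph{$k$-clusters}. For $1\le k\le n$, let $C_{k,n}$ be the number of $k$-clusters containing a date with $X_t\ge n$.

A date $t\in[2L,H]$ begins an $n$-cluster with probability $\nu(n)$. Hence $\E C_{n,n}/H\to\nu(n)$.

Consider the schedule that clears once in each $k$-cluster, at a date where $X$ is largest. By \eqref{eq:forget}, its batch sizes are these maxima. Taking $k=n$ and using Lemma~\ref{lem:pack} gives $C_{n,n}\le K_n(H)$, so $\nu(n)\le r(n)$. Taking $k=\alpha+1$ gives
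\begin{equation}\label{eq:optcl}
\OPT_H(\alpha)\ge\sum_{n>\alpha}C_{\alpha+1,n}.
\end{equation}

For a lower bound on $C_{k,n}$, call a clearing date $\tau_j$ of $\pi_n$ \emph{good} if $N(\tau_j,\tau_j+u)<k$ for $1\le u<2L$. Given the input up to $\tau_j$, this has probability $\Pp(T_k\ge2L)$. If $\tau_j$ is good, then $\tau_{j+1}\ge\tau_j+2L$. Also, by \eqref{eq:forget}, $X_t<k$ at the $L$ dates $\tau_j+L\le t<\tau_j+2L$. Since $X_{\tau_j}\ge n$, the good dates in $[L,H]$ lie in distinct clusters counted by $C_{k,n}$. Therefore
\[
\E C_{k,n}\ge\bigl(\E K_n(H)-L\bigr)\,\Pp(T_k\ge2L).
\]
By Lemma~\ref{lem:pack}, $\Pp(T_k\ge2L)\ge1-2L\,r(k)$. The case $k=n$ completes (ii). The case $k=\alpha+1$ and \eqref{eq:optcl} give (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:e}]
Put $f:=n_0-\alpha\in(0,1]$ and $a_i:=\nu(n_0+i)$. The integral equals $fa_0+\sum_{i\ge1}a_i$. Let $j$ maximize $(f+i)a_i$, and assume that the maximum $G$ is positive. Set
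\[
z:=\max\Bigl\{\frac{a_{j+1}}{a_j},\ \frac{f+j-1}{f+j}\Bigr\}.
\]
If $z=0$, then $j=0$ and $a_i=0$ for $i\ge1$, so the integral equals $G$. Assume $z>0$.

Maximality of $j$ and log-concavity give $a_{j+1}\le za_j$ and, if $j\ge1$, $za_{j-1}\le a_j$. Hence $a_i\le Az^i$ for all $i\ge0$, where $A:=a_jz^{-j}$. Maximality also gives
\[
\frac{f+j-1}{f+j}\le z\le\frac{f+j}{f+j+1}.
\]
So $(f+i)z^i$ is largest at $i=j$, which means $A(f+i)\le Gz^{-i}$ for all $i\ge0$.

Let $\mu:=z/(1-z)$, so that $z^{-1}=1+1/\mu$, and let $k:=\lfloor\mu\rfloor$. The integral is at most $A(f+\mu)$. Averaging the last inequality at $i=k$ and $i=k+1$, with weights $k+1-\mu$ and $\mu-k$, gives
\[
A(f+\mu)\le G\Bigl(1+\frac1\mu\Bigr)^k\Bigl(1+\frac{\mu-k}\mu\Bigr)\le G\,e^{k/\mu}e^{(\mu-k)/\mu}=eG .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $s_1<\dots<s_k$ be the first $k$ dates with $\ell_s>L$. Let $T':=\inf\{u\ge0:N(s_k,s_k+u)\ge n\}$, which is distributed as $T_n$. Clear at $s_k+T'$, and repeat. The cycles are i.i.d.\ with mean length $k/\lambda_L+m(n)$.

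If $s_k+T'-s_1\le L$, the items $s_1,\dots,s_k$ are all still available, so the batch has size at least $n+k$. By Markov's inequality, this condition fails with probability at most $\bigl((k-1)/\lambda_L+m(n)\bigr)/L$. The renewal--reward theorem and Lemma~\ref{lem:pack} give the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

The key step is that every threshold is competitive for some fixed cost.

\begin{lemma}\label{lem:local}
For each integer $\theta\ge1$ there is $d\in\{1,\dots,\theta\}$ with $V(\theta-d)\le60\,d\,r(\theta)$.
\end{lemma}

\begin{proof}
Put $M:=m(\theta)$. If $M=\infty$, then $V(\theta-1)=0$. If $M\le60$, then $V(\theta-1)\le1\le60/M$. So assume $60<M<\infty$, and set $L:=\lceil M/12\rceil\le M/10$. Let $\theta-d$ be the largest integer $n\ge0$ with $m(n)\le M/24$. Then $1\le d\le\theta$, and Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:three}
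V(\theta-d)\le\lambda_L+\frac{24d}{M}+\sum_{n>\theta}r_L(n).
\end{equation}

\noindent{\it Patient items.}
Suppose $\lambda_L>0$, and put $D:=d/\lambda_L+m(\theta-d)$. Lemma~\ref{lem:slow} gives $1/M\ge1/D-1/L$, so $D\ge M/13$. Thus $d/\lambda_L\ge M/13-M/24$, and $\lambda_L\le29d/M$.

\noindent{\it The tail.}
We need a level at which the cluster rate is large, and we obtain one by interpolating between levels. Add to the truncated input an independent stream that brings, at each date with probability $\varepsilon$, an item of patience $1$. Mark the resulting quantities by a superscript $\varepsilon$. The added stream raises each $N(u,t)$ with $u<t$ by at most $1$, and by exactly $1$ if $\varepsilon=1$. Hence
\begin{equation}\label{eq:eps}
r_L(n)\le r^\varepsilon(n)\le r_L(n-1)\le1/M,\qquad n>\theta .
\end{equation}
Put $P(n,\varepsilon):=\Pp(T_n^\varepsilon<2L)$. This is a polynomial in $\varepsilon$, and $P(n,1)=P(n-1,0)$ for $n\ge1$.

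Truncation does not change $N(0,t)$ for $t\le L$. Markov's inequality therefore gives $P(\theta-d,0)\ge1-m(\theta-d)/L\ge1/2$. Lemma~\ref{lem:pack} gives $P(\theta,0)\le2L/M\le1/5$. So there is $n_1\in(\theta-d,\theta]$ with $P(n_1,0)<1/2\le P(n_1,1)$, and we may fix $\varepsilon$ with $P(n_1,\varepsilon)=1/2$.

Lemma~\ref{lem:pack} gives $r^\varepsilon(n_1)\ge1/(4L)$. By Lemma~\ref{lem:cluster}(ii) and \eqref{eq:eps},
\[
\nu^\varepsilon(n_1)\ge\frac1{8L}\ge\frac5{4M},\qquad \nu^\varepsilon(\theta+1)\le\frac1M .
\]
Since $1\le\theta+1-n_1\le d$, log-concavity yields $\nu^\varepsilon(\theta+1+j)\le(4/5)^{j/d}/M$ for $j\ge0$. Thus $\sum_{n>\theta}\nu^\varepsilon(n)\le5d/M$.

For $n>\theta$, \eqref{eq:eps} gives $2L\,r^\varepsilon(n)\le1/5$. Hence $r_L(n)\le r^\varepsilon(n)\le\frac54\nu^\varepsilon(n)$ by Lemma~\ref{lem:cluster}(ii). The right side of \eqref{eq:three} is therefore at most $(29+24+6.25)\,d/M<60\,d/M$.
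\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Emptying the buffer at each date used by the clairvoyant takes at most $K$ clearings and processes each of its $S$ items. So $S-\alpha K\le\OPT_H(\alpha)$, and \eqref{eq:V} gives
\[
\rho\,(k+f-\alpha)\le V(\alpha),\qquad\alpha\ge0 .
\]
Take $\alpha=\theta-d$ from Lemma~\ref{lem:local}. For $\theta=k$ we get $\rho\,d\le60\,d\,r(k)$. For $\theta=k+1$ we get $\rho\,(d-1+f)\le60\,d\,r(k+1)$, and $d-1+f\ge fd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:service}]
For the first claim we may assume $m(\theta)<\infty$. Let $t_1<t_2<\cdots$ be the starting dates under $\pi_\theta$, put $t_0:=0$, and put $c:=\zeta+\sigma(\theta)+m(\theta)$. Batch $j+1$ starts at the latest when $\theta$ of the items arriving after date $t_j+\lfloor Z_j+\sigma(\theta)\rfloor$ are simultaneously available. So, given the input up to $t_j$ and $Z_1,\dots,Z_{j-1}$, the mean of $t_{j+1}-t_j$ is at most $c$. Also $\E t_1\le c$. If $K$ batches start by date $H$, then
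\[
H\le\E t_{K+1}=\sum_{j\ge0}\E\bigl[(t_{j+1}-t_j)\mathbf 1_{\{t_j\le H\}}\bigr]\le c\,(\E K+1).
\]
At least $K-1$ batches are completed by $H$, which proves the claim.

Now let the clairvoyant complete batches of sizes $N_1,\dots,N_K$ by time $H$, with $\E K>0$. Define $\rho,k,f$ as in Theorem~\ref{thm:frontier}. For a function $F$ write $\bar F:=(1-f)F(k)+fF(k+1)$, omitting the second term if $f=0$. Theorem~\ref{thm:frontier} gives $\rho\,\bar m\le120$.

Apply Jensen's inequality to the law giving mass $\E\,\#\{j:N_j=n\}/\E K$ to $n$, which has mean $k+f$. This gives
\[
\E\sum_jR(N_j)\le H\rho\,\bar R,\qquad \E\sum_j\sigma(N_j)\ge H\rho\,\bar\sigma .
\]
We have $K\le H$ and $\sum_{j\le K}(Z_j+\sigma(N_j))\le H$. The strong law and uniform integrability give $\E\max_{i\le H}\bigl|\sum_{j\le i}(Z_j-\zeta)\bigr|=o(H)$. Hence $\rho\,(\zeta+\bar\sigma)\le1+o(1)$.

Finally, $w^*<\infty$, because $R$ grows at most linearly and $m(\theta)\ge\theta$. Since $\bar R\le w^*(\zeta+\bar\sigma+\bar m)$, we obtain $\rho\,\bar R\le(121+o(1))\,w^*$.
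\end{proof}

\section{Remaining Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Let the arrival rate be $\lambda>0$. An item arriving at time $a$ with patience $P$ is available on $[a,a+P)$. The quantities $V$, $T_\theta$, $r$ and $v^*$ are defined as before, and $v^*>0$.

For $h>0$, form a discrete input by keeping only the first arrival in each slot $((s-1)h,sh]$ and giving it patience $\ell_s:=1+\lceil P/h\rceil$. Mark the discrete quantities by a subscript $h$. A kept item that is available at time $u$ is available at date $\lceil u/h\rceil$. Items are discarded at rate at most $\lambda^2h$. By \eqref{eq:997},
\[
V\le V_h/h+\lambda^2h\le9.97\,v_h^*/h+\lambda^2h .
\]
It therefore suffices to show that $\limsup_{h\to0}v_h^*/h\le v^*$.

If some items share a date in the discrete model, their last arrival is at most $2h$ after their first departure. Almost surely no arrival coincides with a departure. So on any bounded window, for small $h$, such items also overlap in continuous time. Thus $\liminf hT_{\theta,h}\ge T_\theta$, and Fatou's lemma gives $\limsup r_h(\theta)/h\le r(\theta)$ for each $\theta$.

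To control large thresholds, split each batch of size $\theta$ by clearing at the arrival of every $k$th member. Lemma~\ref{lem:pack} gives $\lfloor\theta/k\rfloor\,r_h(\theta)\le r_h(k)$. Hence $v_h(\theta)\le(1+1/J)\,k\,r_h(k)$ for all integers $J\ge1$ and $\theta\ge Jk$. For $k>\alpha$ we have $k\,r(k)\le v^*k/(k-\alpha)$, so
\[
\limsup_{h\to0}\frac{v_h^*}h\le\Bigl(1+\frac1J\Bigr)\frac{k}{k-\alpha}\,v^* .
\]
Let $J,k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Fix $J\ge1$, and put $\alpha=W:=2^J$. At each date at most one of the following occurs. With probability $1/W$, a single item of patience $W$ arrives. With probability $\varepsilon2^{-j}$, for $j=1,\dots,J$, a group of $2^j$ items of patience $\Lambda$ arrives. Choose $\Lambda$ so that $\Lambda-1$ dates contain a run of $W$ consecutive single arrivals with probability at least $0.9$. Then take $\varepsilon:=1/(30J\Lambda)$.

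Consider a group that has no other group in the preceding $\Lambda$ dates and is followed by such a run within $\Lambda-1$ dates. Clearing at the end of the first such run earns at least the size of the group. So the clairvoyant's profit rate is at least $0.9\,(1-\varepsilon\Lambda)\,\varepsilon J\ge0.8\,\varepsilon J$.

Under $\pi_\theta$, at most $W$ single items wait at any date, so every profitable batch contains a group. There are three kinds of profitable batch.
\begin{enumerate}
\item[(a)] The batch is triggered by a group. Groups have at most $W$ items, so the profit is at most the number of items already waiting. These batches contribute a rate of at most $\varepsilon(1+\varepsilon J\Lambda)$.
\item[(b)] The batch is triggered by a single item and contains exactly one group. Its profit is $x:=\theta-W>0$, and the group has size at least $x$. Such groups arrive at rate at most $2\varepsilon/x$, so the contribution is at most $2\varepsilon$.
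\item[(c)] The batch is triggered by a single item and contains several groups. Its profit is at most their total size, and each of them has another group within $\Lambda$ dates. The contribution is at most $\varepsilon J\cdot2\varepsilon\Lambda$.
\end{enumerate}
Every threshold therefore earns at most $3\varepsilon(1+\varepsilon J\Lambda)=3.1\,\varepsilon$. The ratio is at least $J/4$.
\end{proof}

\end{document}
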